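# Divide-and-Conquer Learning with Early-Stopped Conjugate Gradient: No Gain from Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

The DC-NY algorithm of Yin et al. (2020) splits $N$ examples among $p$ processors, runs conjugate gradient (CG) on a Nyström ridge problem in each, and averages. On one processor the ridge is dispensable, because early-stopped CG is already minimax optimal. We ask whether this remains true after averaging, and show that in the worst case the whole benefit of averaging is lost. The rate is $(N/p)^{-2r/(2r+\gamma)}$, which each processor attains alone, whereas averaged gradient descent attains $N^{-2r/(2r+\gamma)}$. The lower bound covers partial least squares and all minimal-residual variants of CG, with the iteration count chosen after seeing the data and the target. It also covers the discrepancy principle with any threshold, where it is sharp up to logarithms.

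## Introduction

Kernel regularized least squares (KRLS) is commonly made affordable in three ways: (1) Nyström subsampling reduces the number of unknowns; (2) divide-and-conquer reduces the data per processor; (3) iterative solvers replace matrix inversion. DC-NY (Yin et al. 2020) uses all three. Its analysis regularizes through a ridge parameter $\lambda$ and runs CG until the optimization error is negligible.

The iteration count is itself a regularizer, and a convenient one, since a single run gives the whole regularization path. Can it replace the ridge in DC-NY? Two facts suggest that it can. Early-stopped CG is minimax optimal on one processor, and early-stopped gradient descent stays optimal under averaging if each processor runs somewhat longer.

In this paper we prove that it cannot. The step sizes of CG depend on the squares of the local noise, which produces an error common to all processors. We construct a distribution on which this error never falls below the single-processor rate until CG has fitted more noise than averaging can remove. Table 1 summarizes the outcome.

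The next sections review earlier work, define the estimators and state the results. The main proof is in the Appendix.

**Table 1:** Worst-case excess risk, up to logarithms and within each result's range of $p$ and $m$. Here $n=N/p$ and $\delta_k=k^{-2r/(2r+\gamma)}$.

| Local method | Regularizer | One processor | Average |
|---|---|---|---|
| Gradient descent (Lin and Cevher 2020) | iterations | $\delta_n$ | $\delta_N$ |
| DC-NY (Yin et al. 2020) | ridge | $\delta_n$ | $\delta_N$ |
| Nyström CG (Lin and Cevher 2021) | iterations | $\delta_n$ | $\delta_n$ **(this paper)** |

## Related Work

Averaging is known to preserve optimal rates for KRLS (Zhang, Duchi, and Wainwright 2015) and for spectral filters, including accelerated ones (Mücke and Blanchard 2018; Lin and Cevher 2020). Later distributed Nyström methods allow more processors (Yin, Wang, and Meng 2021; Li, Liu, and Wang 2023). In these works the local estimator is linear in the labels, or is iterated until it is close to a linear one.

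Optimal rates for early-stopped CG on one processor are due to Blanchard and Krämer (2016), to Lin and Zhou (2018) for partial least squares, and to Lin and Cevher (2021) for the Nyström version. Hucker, Reiß, and Stark (2025) bound the risk along the CG path by that of gradient flow. We know of no published rate for the average of early-stopped CG estimators.

Two related phenomena are known. Partial least squares can overshoot individual coordinates (Butler and Denham 2000). One-shot averaging can be useless for a specially designed nonquadratic loss (Shamir, Srebro, and Zhang 2014). Here the loss is quadratic and the failure comes from the solver.

Our proof borrows Nemirovskii's inequality for residual polynomials (see Hanke 1995). It also adapts the classical device of dividing out zeros, which shows that an orthogonal polynomial has at most one zero in a gap of its measure (Szegő 1975).

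## Iterative Regularization in KRLS

Let the data be i.i.d. from $\rho$, and let $\mathcal H$ be the reproducing kernel Hilbert space of a bounded kernel $K$. Write
$$\mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad \mathcal R(f)=\mathcal E(f)-\inf_{\mathcal H}\mathcal E .$$

### KRLS with Nyström and CG

Processor $j$ holds $n$ examples and draws $m$ of them uniformly without replacement as centers. Let $\Pi_j$ project onto the span of their kernel sections, and let $\hat C_j$ be the local empirical covariance operator. On this span the Nyström system is
$$A_jf=b_j,\qquad A_j=\Pi_j\hat C_j\Pi_j+\lambda,\qquad b_j=\frac1n\Pi_j\sum_i y_iK_{x_i},\qquad\lambda\ge0 .$$
For an integer $a\ge0$, the iterate $f_{j,t}$ of *CG of order $a$* minimizes
$$\|A_j^{(a-1)/2}(A_jf-b_j)\|_{\mathcal H}^2\quad\text{over }\operatorname{span}\{b_j,\dots,A_j^{t-1}b_j\}.\tag{1}$$
Denote the minimum by $\hat F_{j,t}$.

Order $0$ is ordinary CG, which for $\lambda=0$ is partial least squares. Order $1$ is the kernel CG of Blanchard and Krämer and of Lin and Cevher. DC-NY uses order $0$ with the preconditioner $\tilde C_j+\lambda$, where $\tilde C_j$ is the empirical covariance of the centers.

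### Divide-and-Conquer with Early Stopping

Given stopping indices $\mathbf t=(t_1,\dots,t_p)$, the output is
$$\bar f_{\mathbf t}=\frac1p\sum_{j=1}^pf_{j,t_j}.$$
We call $\mathbf t$ *$\Delta$-synchronous* if $\max_jt_j-\min_jt_j\le\Delta$. This includes the common iteration count of DC-NY. We call $\mathbf t$ a *discrepancy vector* if, for some $\theta\ge0$, each $t_j$ is the first $t$ with $\hat F_{j,t}\le\theta$.

## Theoretical Assessments

We use the assumptions of DC-NY, allowing any $r\ge1/2$. Let $C$ be the covariance operator and $\gamma\in(0,1]$.

**Assumption 1.** $\mathcal E$ has a minimizer $f_{\mathcal H}\in\mathcal H$.

**Assumption 2.** $\mathbb E[|y-f_{\mathcal H}(x)|^k\mid x]\le\frac12k!\,b^{k-2}\sigma^2$ for all integers $k\ge2$.

**Assumption 3.** $\operatorname{tr}C(C+z)^{-1}\le c_\gamma z^{-\gamma}$ for all $z>0$.

**Assumption 4.** $\|C^{1/2-r}f_{\mathcal H}\|_{\mathcal H}\le c_r$.

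The minimax rate from $N$ examples is $\delta_N$ (Caponnetto and De Vito 2007; Blanchard and Mücke 2018).

**Theorem 1.** *Fix $r,\gamma$, a number $\varepsilon>0$, and integers $a\ge0$, $\Delta\ge1$. There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $d$ satisfy*
$$n^{\varepsilon}\max\{p,\ n^{\gamma/(2r+\gamma)}\}\le d\le\min\{m,\lambda^{-\gamma}\}.$$
*Then some distribution satisfies Assumptions 1–4, for a fixed kernel and with absolute constants, such that with probability at least $1-1/n$,*
$$\mathcal R(\bar f_{\mathbf t})\ge c\min\Big\{\delta_n,\ \frac{d\,n^{-\varepsilon}}N\Big\}\tag{2}$$
*holds simultaneously in all of the following cases:*

1. *CG of order $a$, with any $\Delta$-synchronous $\mathbf t$;*
2. *CG of order $a$, if $a\ge1$, with any discrepancy vector $\mathbf t$;*
3. *the preconditioned iteration of DC-NY, with any $t_1,\dots,t_p\ge1$.*

*If also $d\le n^{\gamma/(2r)-\varepsilon}$, the noise can be taken to be a random sign independent of $x$.*

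*Proof.* See the Appendix. □

**Theorem 2.** *Let $a=1$, $\lambda=0$, $\varepsilon>0$ and*
$$n^\varepsilon\max\{p\,n^{\gamma/(2r+\gamma)},\ n^{\max(1,r)/(2r+\gamma)}\}\le m\le n .$$
*For large $n$, each of the following holds with probability at least $1-1/n$.*

- *Under Assumptions 1–4, a suitable discrepancy threshold gives $\mathcal R(\bar f_{\mathbf t})=O(\delta_n\log^4n)$. The constant depends only on $\varepsilon$, the kernel bound, $\|C\|$ and the parameters of the assumptions.*
- *For some distribution satisfying the assumptions with absolute constants and $\|C\|=1/2$, every threshold gives $\mathcal R(\bar f_{\mathbf t})\ge c\,\delta_n$.*

*Proof.* Lin and Cevher (2021) prove the following for plain Nyström subsampling with $m\gtrsim n^{\max(1,r)/(2r+\gamma)}\log n$. If $\sqrt\theta$ is a suitable multiple of $\log^{3/2}(2/u)\,n^{-(r+1/2)/(2r+\gamma)}$, the local excess risk is $O(\delta_n\log^4(2/u))$ with probability $1-u$. Take $u=n^{-2}$, a union bound over the $p\le n$ processors, and use convexity of $\mathcal R$.

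The lower bound is Theorem 1 with $d=m$. The normalization of $\|C\|$ is explained after the construction in the Appendix. □

**Remark 1.** Since (2) is simultaneous, no method of choosing a common index or threshold avoids it, even with knowledge of $f_{\mathcal H}$. For $d=\min\{m,\lambda^{-\gamma}\}$, the quantity $d/N$ is the usual variance bound for the fully converged estimator. Thus, up to $n^\varepsilon$, any worst-case improvement over one processor must come from $m$ or $\lambda$.

**Remark 2.** With $m=n$, Theorem 2 covers all $p\le n^{2r/(2r+\gamma)-\varepsilon}$. For $r\le1$ and small $\varepsilon$, this contains the entire range $p\le N^{(2r-1)/(2r+\gamma)}$ of DC-NY. For example, if $r=\gamma=1$ and $p=N^{1/3}$, averaged CG has rate $N^{-4/9}$, while averaged gradient descent has rate $N^{-2/3}$.

### Error Decomposition

Let $(\hat s_k,v_k)$ be the eigenpairs of $A_j$, and let the measure $\hat w_j$ put mass $\langle b_j,v_k\rangle^2/\hat s_k$ at $\hat s_k$. By (1),
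$$f_{j,t}=A_j^{-1}\big(1-\hat R_{j,t}(A_j)\big)b_j,$$
where $\hat R_{j,t}$ minimizes $\int s^aR^2d\hat w_j$ over polynomials of degree at most $t$ with $R(0)=1$. The minimum is $\hat F_{j,t}$.

**Lemma 1.** *Let the kernel be linear, and let the nonzero inputs be orthogonal vectors $u_k$ with probabilities $\pi_k$. Suppose every $u_k$ is a center on every processor. Let $n_{jk}$ and $\bar y_{jk}$ be its local count and mean label, and put $\hat c_{jk}=n_{jk}\|u_k\|^2/n$. Then the nodes and masses of $\hat w_j$ are*
$$\hat s_{jk}=\hat c_{jk}+\lambda,\qquad \hat w_{jk}=\frac{n_{jk}}n\,\bar y_{jk}^2\,\frac{\hat c_{jk}}{\hat s_{jk}},$$
*and, with $q_{jk}=1-\hat R_{j,t_j}(\hat s_{jk})$,*
$$\mathcal R(\bar f_{\mathbf t})=\sum_k\pi_k\Big(f_{\mathcal H}(u_k)-\frac1p\sum_jq_{jk}\frac{\hat c_{jk}}{\hat s_{jk}}\bar y_{jk}\Big)^2.\tag{3}$$
*The preconditioned iteration satisfies (3) with other factors $q_{jk}$. In both cases, for fixed $\mathbf t$, the factors do not depend on the signs of the $\bar y_{jk}$.*

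*Proof.* All operators are diagonal in the basis $u_k/\|u_k\|$, in which $b_j$ has coordinates $n_{jk}\bar y_{jk}\|u_k\|/n$. The CG coefficients involve only the squares of these coordinates. □

The construction alternates bands of signal and bands of noise down the spectrum. To fit a noise band, CG places zeros there, and these amplify the signal bands above it. Either that amplification remains, or CG also places several zeros near a signal band. In the second case, orthogonality forces the residual on that band to be nearly as large as the unfitted noise below. Every processor uses almost the same polynomial, so in both cases the error survives in (3).

## Conclusions

Early stopping cannot replace the ridge in DC-NY: in the worst case, averaged CG achieves only the rate of one processor. A distributed method should therefore keep explicit regularization or use a linear iteration. The result is a worst-case statement, and the hard distribution depends on $n$. Apart from the discrepancy principle, it does not address rules that spread the unpreconditioned stopping indices over an unbounded range.

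## Appendix: Proof of Theorem 1

Decreasing $\varepsilon$ strengthens the theorem, so assume $\varepsilon<\gamma/(2r+\gamma)$. Constants depend only on $r,\gamma,\varepsilon,a,\Delta$, and $n$ is large.

For a polynomial $v$ of degree at most $T$, with $T\ge1$, on an interval $I$ of length $\mu$, we use
$$\sup_I|v'|\le\frac{2T^2}\mu\sup_I|v|,\qquad \sup_I|v|\lesssim \frac{T^2}\mu\int_I|v|,\qquad \sup_I\Big|\frac{v}{s-z}\Big|\le\frac{2T^2}\mu\sup_I|v|,\tag{4}$$
where $z$ is any real zero of $v$. The first is Markov's inequality, and it implies the second. The third follows from the mean value theorem if $z\in I$. Otherwise, apply that case to $(s-z^*)v/(s-z)$, where $z^*$ is the endpoint of $I$ nearest to $z$.

### The Distribution

Choose $\alpha>0$ so small that
$$J=\big\lceil\sqrt{(2r+2)/\alpha}\,\big\rceil,\qquad M=2J+4\Delta+5,\qquad\beta=\alpha M$$
satisfy $(a+2)\beta\le\gamma\varepsilon/100$. Put $\tau=n^{-1/(2r+\gamma)}$ and, for $i\ge0$,
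$$B_i=16^{(1+\alpha)^i/\alpha},\quad\mu_i=\tau/B_i,\quad I_i=[\mu_i,2\mu_i],\quad E_i=\mu_i^{-\gamma}/n=\delta_nB_i^\gamma .$$
Thus $\mu_i/\mu_{i+1}=B_i^\alpha\ge16$.

Let $L$ be the largest odd index with $\mu_L^{-\gamma}\le dn^{-\varepsilon/2}$. Then $L\to\infty$, $B_L\le n^{1/\gamma}$ and $L=O(\log\log n)$. Moreover,
$$B_L^{(a+2)\beta}\le n^{\varepsilon/100},\qquad\lambda\le n^{-\varepsilon/2}\mu_L,\qquad\mu_L^{-\gamma}\ge dn^{-\varepsilon/2-3\alpha},\tag{5}$$
the last by maximality of $L$. For $0\le i\le L$ define
$$\begin{aligned}
i\text{ even (signal):}&\quad D_i=\lceil n^{\varepsilon/2}\rceil,&& W_i=2^{-i}\mu_i^{2r},\\
i\text{ odd (noise):}&\quad D_i=\lfloor2^{-i}\mu_i^{-\gamma}\rfloor,&& W_i=D_i/n .
\end{aligned}$$
For all $i$ we have $n^{\varepsilon/2}\le D_i\le2^{-i}\mu_i^{-\gamma}$ and $W_i\le2^{-i}E_i$. For odd $i$ we have $W_i\ge2^{-i-1}E_i$. By (5), $D_L\ge dn^{-2\varepsilon/3}$.

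Take the linear kernel on the ball of radius $3$ in $\ell^2$. Block $i$ consists of $D_i$ atoms on coordinate axes of their own, each with probability $\pi_i=2^{-i-2}/D_i$. Its $k$-th atom has squared norm $s_{ik}/\pi_i\le8$, where $s_{ik}=\mu_i(1+k/D_i)$. The remaining probability is at the origin. The nonzero eigenvalues of $C$ are the $s_{ik}$.

Let $f_{\mathcal H}$ equal $2\mu_i^r$ on even blocks and $0$ on odd blocks. The noise is a random sign on odd blocks and zero elsewhere. For the last sentence of the theorem, it is a random sign everywhere.

Assumptions 1 and 2 are immediate. Assumptions 3 and 4 follow from
$$\operatorname{tr}C(C+z)^{-1}\le\sum_iD_i(2\mu_i/z)^\gamma\le4z^{-\gamma},\qquad\|C^{1/2-r}f_{\mathcal H}\|^2_{\mathcal H}\le\sum_i2^{-i}\le2 .$$
For Theorem 2, move probability $1/2$ from the origin to a new unit coordinate vector with label $0$. This changes no iterate and gives $\|C\|=1/2$ with $c_\gamma=5$.

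### The Ideal Polynomials

Let $w$ spread mass $W_i$ uniformly over each $I_i$. As above,
$$\int\min(1,s/z)\,dw\le4z^{-\gamma}/n\qquad(z>0).\tag{6}$$
Write $\|v\|^2=\int s^av^2dw$ and $d\nu=s^{a+1}dw$. Let $R_t$ minimize $\|R\|$ subject to $\deg R\le t$ and $R(0)=1$. This is the $t$-th orthogonal polynomial of $\nu$.

We use standard facts about such polynomials (Szegő 1975). They satisfy a three-term recurrence. The zeros $z_1(t)<\dots<z_t(t)$ lie in $[\mu_L,2\mu_0]$ and interlace for consecutive degrees. Also,
$$z_1(t)=\min_{\deg v<t}\frac{\int sv^2d\nu}{\int v^2d\nu}.\tag{7}$$

Let $z=z_1(t)$. Orthogonality to $R_t/(z-s)$, together with $0\le R_t\le1-s/z$ on $[0,z]$, gives Nemirovskii's inequality
$$\int_{s\ge z}s^aR_t^2\,dw\le\int_{s>z}\frac{R_t^2}{s-z}d\nu=\int_{s<z}\frac{R_t^2}{z-s}d\nu\le\frac{4z^{a-\gamma}}n .\tag{8}$$

We also need a comparison polynomial. Given $l$, put $b=\lceil\log_2B_l\rceil$ and define $k_l,\dots,k_0$ by $k_i=1+b\sum_{i<i'\le l}k_{i'}$. Set
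$$P_l(s)=\Big(\prod_{i\le l}\big(1-s/(2\mu_i)\big)^{k_i}\Big)^{b^2},\qquad T_l=(b+2)^{l+2}.$$
On $I_i$, the $i$-th linear factor has modulus at most $1/2$, earlier ones at most $1$, and later ones at most $2^b$. Hence $|P_l|\le2^{-b^2}$ on $I_0\cup\dots\cup I_l$, which is eventually below every fixed power of $1/B_l$. Furthermore,
$$\deg P_l<T_l=e^{O(l^2)}=B_l^{o(1)}.$$
In this subsection $o(1)$ refers to $l\to\infty$, uniformly in $n$. In particular, $T_L=n^{o(1)}$.

Fix a large odd constant $l_0$. For $t\le T_L+\Delta$, define the *stage* of $t$ as the least odd $l\in[l_0,L)$ with $4t\mu_l\le z_1(t)$, or $L$ if there is none. The stage of $0$ is $l_0$.

**Lemma 2.** *Let $t$ have stage $l$. Then $t\le T_l+\Delta$. If $l>l_0$, then*
$$z_k(t)\le\mu_{l-2k-1}\quad\text{whenever }2k+1\le M.\tag{9}$$
*In every case, each $t'\ge1$ in $[t-\Delta,t]$ satisfies*
$$\mu_l\le z_1(t')\lesssim\mu_lB_l^\beta.\tag{10}$$

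*Proof.* Suppose $l<L$ and $t\ge T_l$, and use $P_l$ in (7). On $I_{l+2}$ we have $P_l\ge1-T_l\mu_{l+2}/\mu_l\ge1/2$. The ratio $\nu(I_0\cup\dots\cup I_l)/\nu(I_{l+2})$ is at most a fixed power of $B_l$. Therefore $z_1(t)\le2\mu_{l+1}+o(\mu_l)<\mu_l$, contradicting the definition of $l$. This proves the first claim.

Let $l>l_0$ and put $Q=B_l^{\alpha/2}$. Since $(1+\alpha)^{M+1}\le2$,
$$Q\le\mu_{i-1}/\mu_i\le Q^2\quad(l-M\le i\le l),\qquad t\le Q^{o(1)}.\tag{11}$$
For these $i$, the windows $U_i=(\mu_i/2,\,4t\mu_i)$ are disjoint, and $U_i$ meets the support of $w$ only in $I_i$. Minimality of $l$ gives $z:=z_1(t)<4t\mu_{l-2}\le\mu_{l-3}$.

Take an odd $i\in[l-M,l-4]$, and suppose that $R_t$ has no zero in $U_i$. On $I_i$, each zero $\zeta$ below the window contributes a factor $|1-s/\zeta|\ge\mu_i/(2\zeta)\ge1$. The zeros above it together contribute at least $(1-1/(2t))^t\ge1/2$. So $|R_t|\ge\mu_i/(4z)$ on $I_i$, and (8) yields $(\mu_i/z)^{2-\gamma}\le2^{l+7}$. This contradicts $\mu_i/z\ge Q$. Each of these windows therefore contains a zero, which proves (9).

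Finally, interlacing gives $z_1(t')\ge z_1(t)\ge\mu_l$. For $l>l_0$ it also gives $z_1(t')\le z_{\Delta+1}(t)\le\mu_{l-M}\le\mu_lB_l^\beta$. For $l=l_0$, use $z_1(t')\le2\mu_0\lesssim\mu_l$. □

**Lemma 3.** *Let $t$ have stage $l<L$, and let $R$ be a convex combination of the $R_{t'}$ with $t-\Delta\le t'\le t$. Then some even $e<l$ satisfies*
$$\int_{I_e}R^2dw\gtrsim E_lB_l^{-(a+2)\beta}\ge\delta_n.\tag{12}$$

*Proof.* By scaling and equivalence of norms, a polynomial of bounded degree with value $1$ at $0$ has mean square $\gtrsim1$ on any interval $[\mu,2\mu]$. This settles the case $l=l_0$, with $e=0$.

Let $l>l_0$ and $e=l-M$, which is even. The polynomial $R$ is $\nu$-orthogonal to all degrees below $t-\Delta$. It therefore changes sign at least $t-\Delta$ times on $(0,\infty)$, and at most $\Delta$ of its complex zeros are not positive reals. By the definition of the stage and interlacing, each $R_{t'}$ is at least $1/2$ on $I_l$, and hence so is $R$.

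Put $\kappa=2\Delta+2$ and count zeros with multiplicity.

*Case 1: $R$ has fewer than $\kappa$ zeros in $U_e$.* The recurrence gives $R=GR_t+HR_{t-1}$ for polynomials $G,H$ with $\deg H<\Delta$. If $H=0$, then $R$ vanishes at every zero of $R_t$. Otherwise, $R_{t-1}$ alternates in sign at these zeros, so all but at most $2\Delta$ of the open gaps between them contain a zero of $R$.

In either case $R$ has positive zeros $\zeta_1<\dots<\zeta_J$ with
$$\zeta_k\le z_{k+2\Delta+1}(t)\le\mu_{e+2(J-k)+2},$$
by (9). By (11), their factors have product $\gtrsim Q^{J^2}$ in modulus on $I_e$.

Every other zero of modulus at most $\mu_e/2$ contributes at least $1$. The zeros of modulus at least $4t\mu_e$ together contribute at least $1/2$. At most $\kappa+\Delta$ zeros remain, and the product of their factors has mean square $\gtrsim1$ on $I_e$. Hence
$$\int_{I_e}R^2dw\gtrsim W_eQ^{2J^2}\ge2^{-l}\delta_nB_l^{\alpha J^2-2r}\ge E_l .$$

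*Case 2: $R$ has at least $\kappa$ zeros in $U_e$.* Let $g$ be the monic polynomial formed from $\kappa$ of them. Then $\deg(R/g)<t-\Delta$, so $\int(R^2/g)\,d\nu=0$. Since $\kappa$ is even, $g>0$ outside $U_e$. Consequently
$$\int_{I_e}\frac{R^2}{|g|}d\nu\ge\int_{I_l}\frac{R^2}g\,d\nu\ge\frac{\mu_l^{a+1}W_l}{4(4t\mu_e)^\kappa}.$$
By (4), the left side is $\lesssim\mu_e^{a+1}(2t^2/\mu_e)^\kappa\,t^2\int_{I_e}R^2dw$. Thus
$$\int_{I_e}R^2dw\gtrsim t^{-3\kappa-2}(\mu_l/\mu_e)^{a+1}W_l\ge E_lB_l^{-(a+1)\beta-o(1)}.\qquad\square$$

### From the Ideal to the Sample

Put $\eta=n^{-\varepsilon/8}$. Every atom satisfies $m\pi_i\ge n^{\varepsilon/2}/4$. Let $\Omega$ be the event that the following hold on every processor.

- Each atom's counts among the data and among the centers are within a factor $1\pm\eta$ of their means.
- On even blocks, $\bar y_k=(1+O(\eta))f_{\mathcal H}(u_k)$.
- On each odd block $i$, the variables $\xi_k=\sqrt{n_k}\,\bar y_k$ satisfy $|\xi_k|\le\log n$ and $|\sum_{k\le k'}(\xi_k^2-1)|\le\eta D_i$ for all $k'$.

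The first follows from Chernoff's bound. Given the inputs, the $\xi_k$ are independent and sub-Gaussian with variance $1$, so the third follows from the inequalities of Hoeffding and Bernstein.

The second is exact when the even blocks are noiseless. Otherwise, $d\le n^{\gamma/(2r)-\varepsilon}$ gives $\mu_L^{2r}\ge n^{-1+\varepsilon}$. Then $n_kf_{\mathcal H}(u_k)^2\ge n^{\varepsilon/2-o(1)}$, and Hoeffding's inequality applies. There are at most $n$ processors and $n$ atoms, so $\Pr(\Omega)\ge1-1/(2n)$.

Work on $\Omega$, where Lemma 1 applies. Let $\hat w^{(i)}$ be the part of a processor's measure coming from block $i$. By (5), its nodes are $s_{ik}(1+O(\eta))$, and its first $k$ masses sum to $W_i(k/D_i+O(\eta))$. By Markov's inequality, enlarging $I_i$ by $O(\eta\mu_i)$ at most doubles the supremum of a polynomial of degree at most $3T_L$. Summation by parts and (4) then give
$$\Big|\int v\,d\hat w^{(i)}-\int_{I_i}v\,dw\Big|\le\eta'\int_{I_i}|v|\,dw,\qquad\eta'=n^{-\varepsilon/9},\quad\deg v\le3T_L.\tag{13}$$

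**Lemma 4.** *Let $\mathbf t$ be as in case 1 or 2 of Theorem 1. Suppose that $t=\max_jt_j\le T_L+\Delta$ has stage $l$. On $\Omega$, for every $j$ there is $t_j'\in[t-\Delta,t]$ with*
$$\|\hat R_{j,t_j}-R_{t_j'}\|^2\le n^{-\varepsilon/10}\mu_l^aE_l .$$

*Proof.* First suppose $t_j\in[t-\Delta,t]$, and take $t_j'=t_j$. The case $t_j=0$ is trivial. Otherwise write $R=R_{t_j}$, $z=z_1(t_j)$ and $h=\hat R_{j,t_j}-R$.

By (7) and (13), the zeros of $\hat R_{j,t_j}$ are at least $z/2$. Hence $|h|\le3ts/z$ on $[0,z]$. Since $h(0)=0$, the two orthogonality relations give
$$(1-\eta')\|h\|^2\le\int s^ah^2d\hat w_j=-\int s^aRh\,d(\hat w_j-w)\le\eta'\int s^a|Rh|\,dw .$$
Bound the last integral by (6) below $z$, and by Cauchy–Schwarz and (8) above $z$. This gives $\|h\|^2\lesssim\eta't\,z^{a-\gamma}/n$. The claim follows from (10) and (5).

In the remaining case, $\mathbf t$ is a discrepancy vector and $t_j<t-1$. Take $t_j'=t-1$, and let $j^*$ be a processor that stops at $t$. Then $\hat F_{j,t_j}\le\theta<\hat F_{j^*,t-1}$. Pythagoras' theorem and (13) give
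$$\|\hat R_{j,t_j}-R_{t-1}\|^2=\|\hat R_{j,t_j}\|^2-\|R_{t-1}\|^2\le3\eta'\|R_{t-1}\|^2 .$$
Since $a\ge1$, (6) and (8) give $\|R_{t-1}\|^2\le8z^{a-\gamma}/n$ with $z=z_1(t-1)$. Conclude as before. □

### Completion of the Proof

Write $t=\max_jt_j$ and $\hat R_j=\hat R_{j,t_j}$.

**Early stopping leaves a common error.** In case 1 or 2, suppose that $t\le T_L+\Delta$ has stage $l<L$. Apply Lemma 3 to $R=p^{-1}\sum_jR_{t_j'}$, obtaining a block $e$.

By (8) and (10), $W_e+\int_{I_e}R_{t_j'}^2dw\lesssim E_l$. By Lemma 4 and $\mu_e\ge\mu_l$,
$$\int_{I_e}(\hat R_j-R_{t_j'})^2dw\le n^{-\varepsilon/10}E_l.$$
At the $k$-th atom of block $e$, the error of processor $j$ is $f_{\mathcal H}(u_k)\big(R_{t_j'}(s_{ek})+\omega_{jk}\big)$, where
$$|\omega_{jk}|\le\sup_{I_e}|\hat R_j-R_{t_j'}|+\eta\,n^{o(1)}\big(1+\sup_{I_e}|\hat R_j|\big).$$
By (4), $W_e\max_{j,k}\omega_{jk}^2\le n^{-\varepsilon/10+o(1)}E_l$. By (5), this is negligible compared with the middle term of (12).

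Also by (4), the Riemann sum $(W_e/D_e)\sum_kR(s_{ek})^2$ is at least half of $\int_{I_e}R^2dw$. Keeping only block $e$ in (3), we obtain $\mathcal R(\bar f_{\mathbf t})\gtrsim\delta_n$.

**Otherwise every processor fits noise.** For atoms $k$ of block $L$, put $\phi_{jk}=\min(1,|q_{jk}|)$. We claim that in all remaining situations
$$\sum_k\phi_{jk}^2\hat w_{jk}\ge n^{-\varepsilon/20}W_L\quad\text{for every }j.\tag{14}$$

Suppose first, in case 1 or 2, that $t\le T_L+\Delta$ has stage $L$. Let $z=z_1(t_j')$. At $s=\min(z,2\mu_L)\in I_L$ we have $1-R_{t_j'}(s)\ge s/z\gtrsim n^{-\varepsilon/200}$, by (10) and (5). Lemma 4 and (4) give $\sup_{I_L}|\hat R_j-R_{t_j'}|\le n^{-\varepsilon/20+o(1)}$. Therefore
$$S:=\sup_{I_L}|1-\hat R_j|\gtrsim n^{-\varepsilon/200}.$$
Since $\phi_{jk}\ge|q_{jk}|/\max(1,2S)$, (13) and (4) bound the sum in (14) below by $n^{-o(1)}\min(1,S^2)W_L$, as required.

Suppose next that $t>T_L+\Delta$. In case 1, every $t_j$ exceeds $T_L$. In case 2, $\hat F_{j,t_j}\le\theta<\hat F_{j^*,T_L}$ for a processor $j^*$ that stops at $t$. Either way,
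$$\hat F_{j,t_j}\le2\|P_L\|^2=o(\mu_L^aW_L).$$
Hence $\sum_k(1-q_{jk})^2\hat w_{jk}=o(W_L)$. Together with $\phi_{jk}\ge1-|1-q_{jk}|$, this gives (14).

In case 3, the preconditioned operator is $I+O(\eta)$ on $\Omega$. After one or more steps, the squared energy error is at most $O(\eta^2)$ times the total mass of $\hat w_j$, and so is $o(W_L)$. This error dominates $\sum_k(1-q_{jk})^2\hat w_{jk}$, so (14) holds again.

**Averaging removes only a factor $p$ of this noise.** Condition on everything except the signs of the $\bar y_{jk}$ in block $L$. These signs are independent and uniform, and they affect neither $\Omega$ nor (14). The iterates are constant from step $m$ on, so it suffices to consider $\mathbf t\in\{0,\dots,m\}^p$.

Fix such a $\mathbf t$ satisfying (14), and put $V_k=\sum_j\phi_{jk}^2\hat w_{jk}$. Then
$$V_k\le\frac{p\log^2n}n,\qquad\sum_kV_k\ge\frac{p\,n^{-\varepsilon/20}D_L}n .$$
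The terms of (3) from block $L$ are independent squares of Rademacher sums, with means at least $V_k/(2p^2)$. By the Paley–Zygmund inequality, each is at least half its mean with probability at least $1/12$. Chernoff's bound for the weighted sum of these indicators gives
$$\mathcal R(\bar f_{\mathbf t})\ge\frac{\sum_kV_k}{96p^2}\ge\frac{n^{-\varepsilon/20}D_L}{96N}\ge\frac{dn^{-\varepsilon}}N,$$
except with probability at most $\exp\big(-n^{-\varepsilon/20}D_L/(96\log^2n)\big)$.

Since $D_L\ge p\,n^{\varepsilon/3}$, a union bound over at most $(n+1)^p$ vectors costs less than $1/(2n)$. Together with $\Pr(\Omega)\ge1-1/(2n)$, this proves (2). □

## References

Blanchard, G., and Krämer, N. 2016. Convergence rates of kernel conjugate gradient for random design regression. *Analysis and Applications* 14.

Blanchard, G., and Mücke, N. 2018. Optimal rates for regularization of statistical inverse learning problems. *Foundations of Computational Mathematics* 18.

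Butler, N. A., and Denham, M. C. 2000. The peculiar shrinkage properties of partial least squares regression. *Journal of the Royal Statistical Society B* 62.

Caponnetto, A., and De Vito, E. 2007. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* 7.

Hanke, M. 1995. *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman.

Hucker, L.; Reiß, M.; and Stark, T. 2025. Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542.

Li, J.; Liu, Y.; and Wang, W. 2023. Optimal convergence rates for distributed Nyström approximation. *JMLR* 24(141).

Lin, J., and Cevher, V. 2020. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *JMLR* 21.

Lin, J., and Cevher, V. 2021. Kernel conjugate gradient methods with random projections. *Applied and Computational Harmonic Analysis* 55. arXiv:1811.01760.

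Lin, S.-B., and Zhou, D.-X. 2018. Optimal learning rates for kernel partial least squares. *Journal of Fourier Analysis and Applications* 24.

Mücke, N., and Blanchard, G. 2018. Parallelizing spectrally regularized kernel algorithms. *JMLR* 19.

Shamir, O.; Srebro, N.; and Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*.

Szegő, G. 1975. *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Yin, R.; Liu, Y.; Lu, L.; Wang, W.; and Meng, D. 2020. Divide-and-conquer learning with Nyström: Optimal rate and algorithm. In *AAAI*.

Yin, R.; Wang, W.; and Meng, D. 2021. Distributed Nyström kernel learning with communications. In *ICML*.

Zhang, Y.; Duchi, J.; and Wainwright, M. 2015. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *JMLR* 16.
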